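\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\A{\mathbf A}\def\B{\mathbf B}
\def\C{\mathbb C}\def\R{\mathbb R}\def\Z{\mathbb Z}
\def\E{\mathbb E}\def\Pr{\mathbb P}
\def\cC{\mathcal C}\def\cK{\mathcal K}\def\cN{\mathcal N}\def\cP{\mathcal P}
\def\cR{\mathcal R}\def\cT{\mathcal T}\def\cU{\mathcal U}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\diag}{diag}

\title{Sharp density thresholds for permutation, scaling and other frequency-wise ambiguities of random sparse complex filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frequency domain source separation leaves an ambiguity in every frequency bin. We determine how sparse random mixing filters must be to remove it. The setting is noiseless and circular, with $M$ sensors and $N$ sources. The filters have large length $L$, independent uniform supports of size $\lfloor\theta L\rfloor$, and generic complex coefficients. Each bin reveals a fixed polynomial function of the mixing matrix and of generic unknown parameters, subject to homogeneity and symmetry conditions. We prove that the critical density $\theta$ is the one at which unknowns and equations are equally many. Below it, the filters and their supports are determined up to elementary ambiguities, with probability exponentially close to one. Above it, they are not determined even if the supports are known. For $M\ge2$, the threshold is $1$ for the permutation problem and $1-1/M$ for the permutation and scaling problem, whatever $N$. Sparsity can also replace independent component analysis: we obtain sharp positive thresholds for $N<M^2$ stationary Gaussian sources with unknown spectra, and for a single frame of $N<M$ generic sources.
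\end{abstract}

\section{Introduction}

Convolutive mixtures arise in wireless communications, underwater acoustics and audio. They are usually separated one frequency at a time, because convolution then becomes a matrix product. Each frequency, however, brings its own ambiguity. At best this is the order and the gains of the sources. It is much larger when the sources are Gaussian, or when nothing is known about them.

Benichoux, Sudhakar, Bimbot and Gribonval \cite{BSBG} studied whether time-domain sparsity of the filters resolves the order. They proved that it does when the gains are known, the length $L$ is prime, and each filter has at most about $2L/(N+1)^2$ taps. They conjectured that random filters tolerate a number of taps of order $L/\log L$, and they asked whether the theory extends to unknown gains.

This paper treats random filters whose number of taps is proportional to $L$. It finds the critical density for the permutation and scaling problem, as one case of a theorem on a general class of frequency-wise observations.

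\subsection{Problem formulation and notations}

Let $\A=(a_{ij})$ be an $M\times N$ matrix of filters $a_{ij}\in\C^L$, with time indexed by $\Z_L$. Put $\zeta=e^{-2\pi\mathrm i/L}$. The mixing matrix at frequency $\omega\in\Z_L$ is
\[
\widehat\A[\omega]=\Big(\sum_t a_{ij}[t]\zeta^{\omega t}\Big)_{ij}.
\]
The number of nonzero taps of a filter, or of a matrix of filters, is written $\|\cdot\|_0$. Throughout, $M$, $N$ and $\theta\in(0,1)$ are fixed, $k=\lfloor\theta L\rfloor$ and $n=2MN$. \emph{Random supports} are independent uniform $k$-subsets of $\Z_L$, one per filter, as in the experiments of \cite{BSBG}. The length $L$ need not be prime.

\subsection{Frequency domain observations}

A \emph{model} is a map $\Phi:\C^{M\times N}\times\R^\nu\to\R^m$ that is polynomial in the real coordinates and does not depend on $L$. The data are
\[
Y_\omega=\Phi(\widehat\A[\omega],p_\omega),\qquad\omega\in\Z_L,
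\]
where the parameters $p_\omega$ are unknown. A filter matrix $\B$ is \emph{consistent} if it gives the same data for some parameters $p'_\omega$.

The perturbations of $X$ that a change of $p$ can hide to first order form the space
\[
C(X,p)=\{H:\ \partial_X\Phi(X,p)H\in\operatorname{im}\partial_p\Phi(X,p)\}.
\]
At almost every point its real codimension is the same number $\rho=\operatorname{rank}d\Phi-\operatorname{rank}\partial_p\Phi$. The data thus give $\rho L$ real equations for $nk$ real coefficients. These counts balance at the density
\[
\alpha=\alpha(\Phi):=\rho/n .
\]

\begin{definition}
A model is \emph{admissible} if the following hold.
\begin{enumerate}
\item Each coordinate of $\Phi$ is homogeneous in $X$ under real scalings.
\item Let $G$ be the group of pairs $(U,V)$ of unitary matrices of sizes $M$ and $N$ with one nonzero entry per row, acting by $X\mapsto UXV^{-1}$. There is a continuous linear action of $G$ on $\R^\nu$ such that, for each $\gamma\in G$, $C(\gamma X,\gamma p)=\gamma C(X,p)$ almost everywhere.
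\end{enumerate}
\end{definition}

The second condition says that the labels and reference phases of sensors and sources play no role.

\subsection{Five ambiguities}\label{sec:models}

Let $M\ge2$, let $x_1,\dots,x_N$ be the columns of $X$, and let $\xi$ be a vector of $M$ indeterminates.
\begin{description}
\item[(P) Permutation.] $\Phi$ lists the coefficients of $\prod_j(1+\xi^Tx_j)$. The columns are known up to order, as in \cite{BSBG}.
\item[(PS) Permutation and scaling.] $\Phi$ lists the coefficients of $p\prod_j\xi^Tx_j$, with $p\in\C$. The columns are known up to order and nonzero gains.
\item[(R) Raw mixtures.] $\Phi=Xp$, with $p\in\C^{N\times K}$ and $N<M$. One observes $K\ge1$ frames of the mixture of unknown sources.
\item[(W) White sources.] $\Phi=XX^*$. This is the spectral density of a mixture of uncorrelated white sources of unit power.
\item[(U) Unknown spectra.] $\Phi=X\diag(p)X^*$, with $p\in\R^N$ and $N<M^2$. This is all the information in the law of a mixture of independent, centred, circularly symmetric, stationary Gaussian sources.
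\end{description}

\subsection{Exploiting sparsity: earlier work}

For one source the problem is multichannel blind deconvolution. Li, Lee and Bresler \cite{LLB} give identifiability conditions for jointly sparse filters. Mulleti, Lee and Eldar \cite{MLE} identify coprime $k$-sparse filters from $2k^2$ frequencies. Samples shuffled across channels, without unknown gains, are studied in \cite{KTMB}.

The closest general result is the transversality theorem of Bendory, Dym, Edidin and Suresh \cite{BDES}. It derives uniqueness from a dimension count when the ambiguity is a compact group and the prior has been moved by a generic linear map. It therefore covers sparsity in a generic basis. Filters are sparse in the time basis, which is tied to the frequency bins, and that argument does not apply. The same obstacle appears in the phase retrieval conjecture of \cite{BE}.

\subsection{Main results}

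For every admissible model, $\alpha$ is the sharp threshold for filters with random supports and generic complex coefficients, when the unknown parameters are generic (Theorem~\ref{th:main}). Thus neither the unknown supports nor the $(N!)^L$ possible orderings lower the critical density. In the five models above, at most an order of the sources and one gain and delay per source remain undetermined (Theorem~\ref{th:models}).

\subsection{Structure of the paper}

Section~\ref{sec:th} contains the two theorems, and Section~\ref{sec:el} the intermediate results on which they rest. Section~\ref{sec:disc} examines the hypotheses. The appendices give the proofs.

\section{Theoretical guarantees}\label{sec:th}

Call $\B$ a \emph{rearrangement} of $\A$ if its $MN$ filters are those of $\A$ in some order, each one delayed, multiplied by a nonzero constant, and possibly replaced by its conjugate reversal $\overline{a[-t]}$. We measure sparsity by
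\[
\|\B\|_0^+=\sum_{ij}\max(1,\|b_{ij}\|_0).
\]
This equals $\|\B\|_0$ when no filter is zero. It is at most $MNk$ when every filter has at most $k$ taps.

\begin{theorem}\label{th:main}
Let $\Phi$ be admissible and $0<\theta<1$. There are $c_0>0$ and $L_0$, depending on $\Phi$ and $\theta$, such that the following hold for $L\ge L_0$.
\begin{enumerate}
\item[(a)] Suppose $\theta<\alpha$. With probability at least $1-e^{-c_0L}$, random supports have this property: for Lebesgue-almost all complex coefficients on the supports and parameters $(p_\omega)$, every consistent $\B$ with $\|\B\|_0^+\le MNk$ is a rearrangement of $\A$.
\item[(b)] Suppose $\theta>\alpha$. For any supports of size $k$, and almost all coefficients and parameters, infinitely many consistent $\B$ have the same supports as $\A$ and are not rearrangements of it.
\end{enumerate}
\end{theorem}

No genericity is assumed of $\B$, of its supports or of its parameters. For the five models the conclusion can be made more precise. Write $\B\equiv\A$ if $b_{ij}[t]=\gamma_j\,a_{i\pi(j)}[t-t_j]$ for a permutation $\pi$, gains $\gamma_j\neq0$ and delays $t_j$.

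\begin{theorem}\label{th:models}
Let $M\ge2$. The models of Section~\ref{sec:models} are admissible, and for each of them Theorem~\ref{th:main}(a) holds with the conclusion $\B\equiv\A$. Their thresholds are as follows.
\[
\begin{array}{l|l}
\text{model}&\alpha\\\hline
\mathrm{(P)}&1\\[2pt]
\mathrm{(PS)}&1-\frac1M\\[3pt]
\mathrm{(R)}&\frac{(M-N)\min(K,N)}{MN}\ \text{ for }N<M\\[3pt]
\mathrm{(W)}&1-\frac N{2M}\ \text{ for }N\le M,\qquad\frac M{2N}\ \text{ for }N\ge M\\[3pt]
\mathrm{(U)}&1-\frac{N+1}{2M}\ \text{ for }N\le M,\qquad\frac{M^2-N}{2MN}\ \text{ for }M\le N<M^2
\end{array}
\]
\end{theorem}

In (P) and (PS), a consistent matrix has no zero filter, because $\widehat\A[\omega]$ almost surely has no zero entry. Below the threshold, $\A$ is therefore the only minimiser of $\|\cdot\|_0$ up to $\equiv$. In (U), two sensors identify the filters of two Gaussian sources below density $1/4$, and those of three sources below density $1/12$.

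\section{Main elements of the proof of Theorem~\ref{th:main}}\label{sec:el}

From now on $0<\theta<\alpha$, except in the proof of part (b).

\subsection{Algebraic setting}

We treat the entries of $X$ and $\overline X$ as $n$ independent complex variables. They are indexed by the set $\cN$ of \emph{channels} $c=(\pm,i,j)$, and $(e_c)$ is the corresponding basis of $\C^n$. Then $C$ extends to a rational map from $\C^{n+\nu}$ to the Grassmannian of subspaces of codimension $\rho$ in $\C^n$. Points where it is defined are called \emph{regular}. Admissibility has three consequences.
\begin{itemize}
\item $C(sX,p)=C(X,p)$ for $s\in\C^*$.
\item $C$ is equivariant under the torus $(\C^*)^{M+N}$ that complexifies the diagonal part of $G$. This torus acts on channel $(\pm,i,j)$ with weight $w_c=\pm(\epsilon_i-\epsilon_{M+j})$, where $(\epsilon_l)$ is the basis of $\Z^{M+N}$. These weights are distinct.
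\item $C$ is equivariant under row permutations, column permutations and conjugation. Together these act transitively on $\cN$.
\end{itemize}
The intersection of all the spaces $C(X,p)$ is a proper subspace with these symmetries. The torus forces it to be a coordinate subspace, and transitivity then gives
\begin{equation}\label{eq:zero}
\bigcap_{(X,p)\text{ regular}}C(X,p)=0 .
\end{equation}

Let $\cR=\C[z]/(z^L-1)$. Encode $\A$ as $a\in\cR^n$, with
\[
a_{+ij}=\sum_ta_{ij}[t]z^t,\qquad a_{-ij}=\sum_t\overline{a_{ij}[t]}z^{-t},
\]
and encode the parameters as $p\in\cR^\nu$, with $p(\zeta^\omega)=p_\omega$. Let $S\subset\cN\times\Z_L$ be the support of $a$, and $S_c\subset\Z_L$ its part in channel $c$. For any set $\sigma$ of pairs $(c,t)$, let $V_\sigma$ be the span of the vectors $z^te_c$, $(c,t)\in\sigma$. Translations of such sets act on $t$.

A property holds for \emph{generic} $x=(a,p)\in V_S\times\cR^\nu$ if it holds outside a proper algebraic subset. Actual filters and parameters form a real form of this space, so such a property holds for almost all of them. Put
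\[
\cC=\cC(x)=\{h\in\cR^n:\ h(\zeta^\omega)\in C(x(\zeta^\omega))\text{ for all }\omega\}.
\]

\subsection{Vectors with many shifts in one subspace}

As in the theory of generic global rigidity \cite{Con}, two solutions with the same generic data will be shown to have the same tangent space in the data. Each filter of a competing solution then produces a vector with many shifts in $V_S+\cC$, one for each of its taps. The central step classifies such vectors.

Let $S^+$ be $S$ with at most one element added. For nonempty $T\subset\Z_L$, define
\[
\cT=V_{S^+}+\cC,\qquad\cK=V_{S^+}\cap\cC,\qquad\cU_T=\bigcap_{\tau\in T}z^{-\tau}\cT\supset\cC .
\]
Fix $\beta=(1-\theta/\alpha)/2$ and $\kappa=\theta(1-\theta)\beta^2/(100n)$.

\begin{proposition}\label{pr:shift}
For large $L$, with probability at least $1-e^{-c_0L}$ over the supports, the following hold for all $S^+$, all $T$ and generic $x\in V_S\times\cR^\nu$.
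\begin{enumerate}
\item[(i)] $\dim\cK\le\kappa L$.
\item[(ii)] If $\cU_T\ne\cC$, then $|(T+t)\setminus S_c|\le\kappa L$ for some $c$ and $t$. In particular $\cU_{\Z_L}=\cC$.
\item[(iii)] If $T\subset S_c$ and $|T|\ge k-2n\kappa L$, then $\cU_T=\cC\oplus\C e_c$.
\end{enumerate}
\end{proposition}

The bound (i) can then be made exact. Let $\mathfrak d$ be the space of diagonal $n\times n$ matrices $D$ such that $DX\in C(X,p)$ at all regular points.

\begin{lemma}\label{le:local}
If $L$ is large and the supports satisfy Proposition~\ref{pr:shift}, then $\cK=\mathfrak da$ for all $S^+$ and generic $x$.
\end{lemma}

\subsection{Test curves and erasure codes}

We prove Proposition~\ref{pr:shift} by specialising $x$ to a point with boundedly many taps. A \emph{test curve} is a pair $(F,Q)$ with $F=(f,g)\in\C[z^{\pm1}]^{n+\nu}$ and $Q\in\C[z^{\pm1}]^{\rho\times n}$, such that $F(z)$ is regular and $\ker Q(z)=C(F(z))$ for all but finitely many $z$. Here time runs over $\Z$. A \emph{$\theta$-random} set contains each element independently with probability $\theta$.

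The matrix $Q$ is the parity-check matrix of a convolutional code. The next lemma says that this code can approach capacity on the erasure channel. Its proof adapts the symmetry argument of Kudekar et al.\ \cite{KKM}.

\begin{lemma}\label{le:cap}
For $0<\theta'<\alpha$ and $\delta>0$ there is a test curve, with $Q$ polynomial, such that for every sufficiently long interval $I\subset\Z$ and $\theta'$-random $\sigma\subset\cN\times I$,
\[
\E\dim\{y\in V_\sigma:Qy=0\}\le\delta|I| .
\]
\end{lemma}

Given a finite \emph{window} $\Omega\subset\cN\times\Z$ and a set $\sigma\subset\cN\times\Z$, define the space of leading coefficients
\[
W(\sigma)=\{(Qy)(0):\ y\in V_{\sigma\cap\Omega},\ Qy\in\C[z]^\rho\}\subset\C^\rho .
\]
It increases with $\sigma$. We need it to be large, and yet to miss each given vector with probability bounded below. This is achieved by modifications of $Q$ in the spirit of Langton's semistable reduction \cite{Lan}.

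\begin{lemma}\label{le:bal}
For every $\eta\in(0,1)$ there are a test curve and a window $\Omega$, with at least two elements and at most one element at each time, such that for $\theta$-random $\sigma$,
\[
\E\dim W(\sigma)\ge n\theta-\eta,\qquad\Pr(v\in W(\sigma))\le1-\beta\quad\text{for all }v\ne0 .
\]
\end{lemma}

It is essential that $\beta$ does not depend on $\eta$.

\subsection{Reduction to combinatorics}

The last lemma replaces $\cT/\cC$ by a space that splits over time. It uses the fixed point argument of Koll\'ar and Szab\'o \cite{KS}. We view $S$ also as a periodic subset of $\cN\times\Z$.

\begin{lemma}\label{le:deg}
Take a test curve and a window, and suppose that some translate of the support of $f$ lies in $S$. For each $S^+$ there are subspaces $W(S-t)\subset W'_t\subset\C^\rho$, $t\in\Z_L$, such that for generic $x$ and every $T$,
\[
\sum_t\dim W'_t=|S^+|-\dim\cK,\qquad
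\dim\cU_T/\cC\le\sum_t\dim\bigcap_{\tau\in T}W'_{t+\tau}.
\]
\end{lemma}

With Lemma~\ref{le:bal}, the equality forces $W'_t=W(S-t)$ for most $t$. The inequality then involves only bounded patterns in $S$. A sunflower argument handles all sets $T$ at once, with no union bound over competing supports.

\section{Discussion}\label{sec:disc}

\subsection{Can genericity be dropped?}

The guarantee of \cite{BSBG} holds for every sufficiently sparse matrix. No such guarantee is possible with unknown gains, even with two taps per filter. Indeed, if the filters of one source are delayed copies of an invertible two-tap filter, dividing by that filter gives a sparser consistent solution of (PS).

\subsection{Are rearrangements needed?}

They are needed at the generality of Theorem~\ref{th:main}. The admissible model $\Phi(X)=\sum_{ij}|X_{ij}|^2$ cannot detect any reordering, delay or conjugate reversal of the filters.

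\subsection{What is not covered?}

The theorems do not treat the critical density $\theta=\alpha$, or sparsity $k=o(L)$. For (P) they thus reach far denser filters than the conjecture of \cite{BSBG}, but do not contain its literal statement. Real filters form a null set among complex ones and are not covered either. The proof gives a very large $L_0$.

\section{Conclusions}

For long random complex filters, counting equations correctly predicts the density below which an admissible frequency-wise ambiguity can be resolved. In this setting the permutation and scaling problem is well posed below density $1-1/M$, for any fixed number of sources. Sparse filters also remain identifiable when the sources are Gaussian or only one frame is observed, so that independent component analysis is unavailable. These are uniqueness results for exact data. Efficient algorithms and noise bounds near the thresholds are not addressed here.

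\appendix

\section{Proof of Lemma~\ref{le:cap}}

We use Talagrand's inequality \cite{Tal}. Let $h(\theta)$ be the probability of an increasing event of a finite $\theta$-random set. If each element is pivotal with probability at most $\gamma<1$, then $h'\ge c_1h(1-h)\log(1/\gamma)$, where $c_1>0$ is absolute.

\paragraph{A symmetric code in many variables.}
Take $M+N$ blocks of $d\ge3$ variables $u$, and put $d'=(M+N)d$. For $t\in\Z^{d'}$, let $\deg t\in\Z^{M+N}$ list the sums of $t$ over the blocks. Let $\mathcal F$ be the space of maps
\[
F(u)=\sum_{\|t\|_\infty\le r_0}F_tu^t,
\]
where $F_t$ lies in the weight space of $\C^{n+\nu}$ of weight $\deg t$. Choose $r_0$ so that every weight occurs. Then $F(1,\dots,1)$ ranges over $\C^{n+\nu}$.

Fix a polynomial $\rho\times n$ matrix $Q^0(X,p)$ with kernel $C(X,p)$ on a dense Zariski-open set of regular points. For generic $F$, the generic value $F(u)$ lies in this set. Put $Q(u)=Q^0(F(u))$, multiplied by a monomial to make it polynomial. A \emph{word} is a Laurent polynomial vector $y$ with $Qy=0$. For finite $\Sigma\subset\cN\times\Z^{d'}$, let $\nul(\Sigma)$ be the dimension of the space of words supported in $\Sigma$.

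Choose $F$ outside countably many proper algebraic subsets of $\mathcal F$, so that every $\nul(\Sigma)$ takes its generic value. The function $\nul$ is translation invariant. It is also invariant under the following operations, since each acts bijectively on $\mathcal F$:
\begin{itemize}
\item permuting variables within blocks;
\item permuting rows or columns, together with their blocks;
\item conjugation, together with $t\mapsto-t$.
\end{itemize}

If each block of variables is scaled by the corresponding coordinate of $s\in(\C^*)^{M+N}$, then $F(s\cdot u)=s\cdot F(u)$. Hence $s^{-1}\cdot y(s\cdot u)$ is a word whenever $y$ is. So every word splits into words on whose supports $\deg t-w_c$ is constant.

\paragraph{A sharp threshold.}
Let $h_r(\vartheta)$ be the probability that $(c,0)$ lies in the support of a word supported in $\sigma\cup\{(c,0)\}$, for $\vartheta$-random $\sigma\subset\cN\times[-r,r]^{d'}$. By symmetry it does not depend on $c$.

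A pivotal element $(c',t)$ differs from $(c,0)$ and satisfies $\deg t=w_{c'}-w_c$. If $t$ were constant on each block, then $\deg t$ would be divisible by $d\ge3$, forcing $t=0$ and $c'=c$. So the orbit of $(c',t)$ under permutations within blocks has at least $d$ elements. By Bessel's inequality, the squared pivotal probabilities of an increasing event sum to at most $1/(4\vartheta(1-\vartheta))$. Each of them is therefore at most $(4d\vartheta(1-\vartheta))^{-1/2}$.

For a $\vartheta$-random subset $\sigma$ of a finite set $\Sigma$,
\begin{equation}\label{eq:area}
\frac{d}{d\vartheta}\E\nul(\sigma)=\sum_{s\in\Sigma}\Pr\big(\nul(\sigma\cup\{s\})>\nul(\sigma\setminus\{s\})\big).
\end{equation}
Take $\Sigma=\cN\times[0,\ell)^{d'}$. A word is determined by a suitable fixed set of $n-\rho$ channels, so $\nul(\Sigma)\le(1-\alpha)|\Sigma|$. Each term of \eqref{eq:area} at distance more than $r$ from the boundary is at least $h_r(\vartheta)$. Integrating and letting $\ell\to\infty$ gives $\int_0^1h_r\le1-\alpha$.

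With $\theta''=(\theta'+\alpha)/2$, monotonicity gives $h_r(\theta'')\le(1-\alpha)/(1-\theta'')<1$. Unless $h_r$ vanishes identically, Talagrand's inequality shows that $\log(h_r/(1-h_r))$ increases between $\theta'$ and $\theta''$ by an amount tending to infinity with $d$, uniformly in $r$. So we can fix $d$ such that $h_r(\theta')\le\delta/(4n)$ for all $r$. Each term of \eqref{eq:area} is at most $h_r(\vartheta)$ when $r$ is large. Hence, at density $\theta'$,
\[
\E\nul(\sigma)\le\delta|\Sigma|/(4n)\quad\text{for every finite }\Sigma .
\]

\paragraph{Return to one variable.}
Let $w$ bound the degree of $Q$ in each variable. Substitute $u_i=z^{\ell^{i-1}}$, $1\le i\le d'$, and put $P=\ell^{d'}$. A given nonzero Laurent polynomial stays nonzero for large $\ell$, so we obtain a test curve.

Let $\Sigma\subset\cN\times[0,P)$ be the image of $\cN\times[0,\ell-w)^{d'}$. For $y$ supported in the latter set, the exponents of $Qy$ lie in $[0,\ell)^{d'}$, which the substitution maps injectively into $[0,P)$. Thus a one-variable word supported in $\Sigma+P\Z$ splits into translates of images of words in $u$.

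For large $\ell$, at most $\delta P/4$ elements of $\cN\times[0,P)$ lie outside $\Sigma$, and each adds at most one to the nullity. The expected nullity on $I$ is therefore at most $(\delta/2)(|I|+2P)$. This is at most $\delta|I|$ when $|I|\ge2P$. \qed

\section{Proof of Lemma~\ref{le:bal}}

Put $\theta'=\theta/(1-3\beta/2)<\alpha$. Choose an integer $H\ge4n/\eta$, and then $\delta\le\eta/2$ with $\delta(H+1)\le\beta/4$. Take $(F,Q)$ from Lemma~\ref{le:cap}, with $Q$ of degree $w$. Take a large integer $q\ge4\rho w/\beta$, put $J=Hq$, and use the window $\cN\times[-J,J]$.

We define matrices $P_0=\mathrm{Id},P_1,\dots$, and write $W^{(i)}$ for the leading space of the test curve $(F,P_iQ)$. Suppose some $v_i\ne0$ satisfies $\Pr(v_i\in W^{(i)}(\sigma))>1-\beta$. Choose an invertible constant matrix $U_i$ sending $v_i$ to the first basis vector, and set
\[
P_{i+1}=\diag(z,1,\dots,1)\,U_iP_i .
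\]
If there is no such $v_i$, stop. Both $P_i$ and $z^iP_i^{-1}$ are polynomial. The spaces $\Lambda_i=P_i^{-1}\C[z]^\rho$ satisfy $\Lambda_{i+1}=\Lambda_i\oplus\C z^{-1}P_i^{-1}v_i$.

\paragraph{The process stops at some $i<q$.}
Suppose not. For $\sigma\subset\cN\times[-J-1,-1]$ put
\[
Z(\sigma)=\{y\in V_\sigma:Qy\in\Lambda_q\}.
\]
Fix $i<q$ and shift time by one. With probability more than $1-\beta$, a $\theta$-random set supports some $y$, with times in $[-J-1,J-1]$, such that $Qy\in\Lambda_{i+1}\setminus\Lambda_i$. Deleting the nonnegative times of $y$ changes $Qy$ by an element of $\Lambda_0$. The vectors so obtained for different $i$ are linearly independent. Thus $\E\dim Z(\sigma)>(1-\beta)q$ at density $\theta$.

Now let $\sigma'$ be $\theta'$-random in the same range. If $y\in V_{\sigma'}$ and $Qy\in\Lambda_0$, then $Qy$ is a polynomial of degree less than $w$. So Lemma~\ref{le:cap} gives
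\[
\E\dim Z(\sigma')\le q+\rho w+\delta(J+1)\le(1+\beta/2)q .
\]
Obtain $\sigma$ by keeping each element of $\sigma'$ with probability $\theta/\theta'$. Given $\sigma'$, choose $\dim Z(\sigma')$ coordinates that determine the vectors of $Z(\sigma')$. The vectors of $Z(\sigma)$ are determined by the chosen coordinates that are kept. Hence
\[
\E\dim Z(\sigma)\le(1-3\beta/2)(1+\beta/2)q<(1-\beta)q,
\]
a contradiction. At the stopping index $i$, the second inequality of the lemma holds.

\paragraph{The expected dimension.}
Let $\sigma$ be $\theta$-random, and let $\sigma_0$ be its part with times in $[0,J-q-w]$. Every nonzero vector of $P_iQV_{\sigma_0}$ has its lowest term at some time $t\in[0,J]$, and the coefficient of that term lies in $W^{(i)}(\sigma-t)$. The dimension of a space of polynomial vectors equals that of the span of its lowest terms. Lemma~\ref{le:cap}, which also holds at the smaller density $\theta$, therefore gives
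\[
(J+1)\,\E\dim W^{(i)}(\sigma)\ge(n\theta-\delta)(J-q-w+1).
\]
Since $w\le q$, we get $\E\dim W^{(i)}(\sigma)\ge n\theta-\delta-2n/H\ge n\theta-\eta$.

\paragraph{Distinct times.}
Choose $o\in\Z^{M+N}$ such that the integers $o_c=\langle w_c,o\rangle$ are distinct, and an integer $b>\max|o_c-o_{c'}|$. Replace $F(z)$ by $z^o\cdot F(z^b)$, using the torus action. Replace $P_iQ$ by $(P_iQ)(z^b)\diag(z^{-o_c})$, and each element $(c,t)$ of the window by $(c,o_c+bt)$. This gives a test curve with the same law of $W$, and the times in its window are distinct. \qed

\section{Proof of Lemma~\ref{le:deg}}

Let $z^{t_0}f$ be supported in $S$. Parametrise $V_S\times\cR^\nu$ by
\[
x=\big(z^{t_0}f(\lambda z)+a',\ g(\lambda z)+p'\big),\qquad\lambda\in\C^*,\quad(a',p')\in V_S\times\cR^\nu .
\]
Then $\cT$ is a rational map from the space of $(\lambda,a',p')$ to a Grassmannian. Let $\mu$ be the modulation $y(z)\mapsto y(\zeta z)$. We have $\cC(\mu x)=\mu\cC(x)$, and scaling $a$ does not change $\cC$. So the substitution
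\[
(\lambda,a',p')\mapsto(\zeta\lambda,\ \zeta^{-t_0}\mu a',\ \mu p')
\]
turns $\cT$ into $\mu\cT$. This substitution is diagonal in the monomial coordinates.

A rational map from an affine space to a projective variety is defined outside a set of codimension two. It therefore restricts to a rational map on any hyperplane. Set the coordinates of $(a',p')$ to zero one after another. This yields a rational map $\cT(\lambda)$ with $\cT(\zeta\lambda)=\mu\cT(\lambda)$.

For generic $\lambda$, the point $x$ with $(a',p')=0$ is regular at every frequency. The map $Q_\lambda=Q(\lambda z):\cR^n\to\cR^\rho$ is then onto, with kernel $\cC(x)$. Closed conditions survive each restriction, so for generic $\lambda$,
\[
\cT(\lambda)\supset V_{S^+}+\ker Q_\lambda,\qquad\dim\bigcap_{\tau\in T}z^{-\tau}\cT(\lambda)\ge\dim\cU_T,
\]
where the last dimension is the generic one.

Let $W'$ be the limit of $Q_\lambda\cT(\lambda)$ in the Grassmannian as $\lambda\to0$. Then
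\[
\dim W'=\dim\cT/\cC=|S^+|-\dim\cK,\qquad\dim\bigcap_{\tau\in T}z^{-\tau}W'\ge\dim\cU_T/\cC .
\]
Since $Q_{\zeta\lambda}\mu=\mu Q_\lambda$, the space $W'$ is invariant under $\mu$. The eigenspaces of $\mu$ are the spaces $z^t\C^\rho$, so $W'=\bigoplus_tz^tW'_t$. This gives both formulas of the lemma.

Finally, let $v=(Qy)(0)\in W(S-t)$, with $y$ as in the definition of $W$. Then $z^ty(\lambda z)\in V_S$, and its image $z^t(Qy)(\lambda z)$ under $Q_\lambda$ tends to $z^tv$. Hence $v\in W'_t$. \qed

\section{Proof of Proposition~\ref{pr:shift}}

We use two classical facts. First, any sufficiently large family of distinct sets of a given size contains $\ell$ sets whose pairwise intersections all equal one set, called the kernel \cite{ER}. Second, two decreasing events of a $\theta$-random set are nonnegatively correlated \cite{Har}.

\subsection{Constants and the event on the supports}

Choose $\ell\ge2$ with $(1-\beta)^\ell\le\kappa/2$, and put $\eta=\kappa/(6\ell+2)$. Take $(F,Q,\Omega)$ from Lemma~\ref{le:bal}. Let the integer $b$ exceed all time differences in $\Omega$.

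For $1\le j\le j_0$, substitute $z^{b^j}$ for $z$ and multiply the times in $\Omega$ by $b^j$. This gives test curves with windows $\Omega_j$ that also satisfy Lemma~\ref{le:bal}. Take $j_0$ large enough for the first fact to apply to $j_0$ sets of size $|\Omega|$. Different windows have no nonzero time difference in common. So, for large $L$, any translates modulo $L$ of two different windows share at most one element.

Fix a large integer $K_0$ and a small $\varepsilon\le\eta/n$, depending only on these finitely many objects. With probability at least $1-e^{-c_0L}$, the following holds.
\begin{quote}
$(*)$ For every $\Sigma\subset\cN\times\Z_L$ with $|\Sigma|\le K_0$, the law of $(S-\tau)\cap\Sigma$, for uniform $\tau\in\Z_L$, is within total variation distance $\varepsilon$ of that of a $\theta$-random subset of $\Sigma$.
\end{quote}
To see this, first take the $MN$ supports to be $\theta$-random. The elements of $\Sigma+\tau$ refer to distinct taps for all but $O(K_0^2)$ values of $\tau$, because a coincidence between conjugate channels fixes $2\tau$. So the number of occurrences of each pattern has the right mean up to $O(1)$. Changing one tap changes this number by at most $2K_0$. The bounded differences inequality \cite{McD}, with a union bound over polynomially many $\Sigma$, gives $(*)$. Conditioning all supports to have size $k$ multiplies the failure probability by at most a power of $L$.

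Assume $(*)$. For each of our curves, a translate of the support of $f$ lies in $S$, so Lemma~\ref{le:deg} applies. Moreover $\sum_t\dim W(S-t)\ge(n\theta-2\eta)L$, while $|S^+|\le n\theta L+1$. Call $t$ \emph{bad} for the curve if $W'_t\ne W(S-t)$. Then
\begin{equation}\label{eq:bad}
\#\{\text{bad }t\}+\dim\cK\le3\eta L .
\end{equation}
This proves (i).

\subsection{Proof of (ii)}

Suppose $\cU_T\neq\cC$. By Lemma~\ref{le:deg}, for each curve $j$ there are $t_j$ and $v_j\ne0$ with $v_j\in W'_{t_j+\tau}$ for all $\tau\in T$. Here and below, $W$ and $W'$ are those of curve $j$. Select $\ell$ of the sets $\Omega_j+t_j$ with a common kernel. The kernel has at most one element.

By \eqref{eq:bad}, all but $3\ell\eta L$ elements $\tau\in T$ satisfy the $\ell$ selected conditions
\[
v_j\in W(S-\tau-t_j).
\]
Replace $S-\tau$ by a $\theta$-random set, conditioned to avoid the kernel. The conditions become independent, and by monotonicity each has probability at most $1-\beta$. By $(*)$, the number of $\tau\in T$ for which $S-\tau$ avoids the kernel is therefore at most
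\[
\big((1-\beta)^\ell+\varepsilon+3\ell\eta\big)L\le\kappa L .
\]
If the kernel is $\{(c,t)\}$, this says $|(T+t)\setminus S_c|\le\kappa L$. If it is empty, then $|T|\le\kappa L$, and any $(c,t)$ will do. The statement on $\Z_L$ follows from $\kappa<1-\theta$.

\subsection{Proof of (iii)}

We have $e_c\in\cU_T$, and $e_c\notin\cC$ for generic $x$ by \eqref{eq:zero}. Suppose that $\dim\cU_T/\cC\ge2$. Use one of the curves, and call its window $\Omega$. Lemma~\ref{le:deg} gives a plane $E$, spanned by $z^{t_1}v_1$ and $z^{t_2}v_2$, with $v_i\in W'_{t_i+\tau}$ for all $\tau\in T$. The times $t_1,t_2$ may coincide.

Put $\mathbf W(\sigma)=\bigoplus_tz^tW(\sigma-t)$. By \eqref{eq:bad}, $(*)$ and $|S_c\setminus T|\le2n\kappa L$, a $\theta$-random set $\sigma$ satisfies
\begin{equation}\label{eq:up}
\Pr\big((c,0)\in\sigma,\ E\not\subset\mathbf W(\sigma)\big)\le2n\kappa+7\eta<\theta\beta^2/16-2\eta .
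\end{equation}
Both sets $\Omega+t_i$ contain $(c,0)$, since otherwise independence would make this probability at least $\theta\beta$. So $t_1,t_2$ can be represented by bounded integers, and we may read \eqref{eq:up} with time in $\Z$.

We first show that
\begin{equation}\label{eq:miss}
\Pr(E\cap\mathbf W(\sigma)=0)\ge\beta^2/16 .
\end{equation}
We may assume that this probability is below $\beta/2$. The space $E\cap\mathbf W(\sigma)$ takes finitely many values. By Lemma~\ref{le:bal}, it fails to contain any given line of $E$ with probability at least $\beta$. So the lines among its values, other than the most likely one, have total probability at least $\beta/2$. Assigning the lines one by one to the lighter of two classes splits them into classes of probability at least $\beta/4$ each. For each class, the event that $E\cap\mathbf W(\sigma)$ is zero or a line of that class is decreasing. The two events intersect in the event of \eqref{eq:miss}, so their nonnegative correlation proves it.

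Next we remove the window. Let $\ini(\sigma)=\bigoplus_tz^t\ini_t(\sigma)$ be the span of the lowest terms of all vectors of $QV_\sigma$. It contains $\mathbf W(\sigma)$. Adding one element to $\sigma$ enlarges $QV_\sigma$, and hence $\ini(\sigma)$, by at most one dimension.

For any finite window $\Omega'$, the corresponding leading spaces satisfy
\[
\sum_{t=1}^r\dim W^{\Omega'}(\sigma-t)\le|\sigma\cap(\Omega'+[1,r])| .
\]
Take expectations, let $r\to\infty$, and then let $\Omega'$ increase. This gives $\E\dim\ini_t(\sigma)\le n\theta$. By Lemma~\ref{le:bal}, $\ini_t(\sigma)=W(\sigma-t)$ with probability at least $1-\eta$.

With \eqref{eq:miss} and monotonicity, it follows that $E\cap\ini(\sigma\setminus\{(c,0)\})=0$ with probability at least $\beta^2/16-2\eta$. This event is independent of whether $(c,0)\in\sigma$. When it occurs, $\ini(\sigma)$ cannot contain the plane $E$. So the probability in \eqref{eq:up} is at least $\theta(\beta^2/16-2\eta)$, a contradiction. \qed

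\section{Proof of Lemma~\ref{le:local}}

The inclusion $\mathfrak da\subset\cK$ is clear. Choose $\dim\cK$ functionals $h\mapsto h_c(\zeta^\omega)$ that are coordinates on $\cK(x)$ for generic $x$. Let $\Gamma$ be the set of their frequencies, so $|\Gamma|\le\kappa L$. Fix a generic $x$ and $h\in\cK(x)$. Extend $h$ to a holomorphic section of $\cK$ near $x$ by keeping these coordinates constant.

Differentiate the conditions $h(\zeta^\omega)\in C(x(\zeta^\omega))$ in a direction $(v,\pi)\in V_S\times\cR^\nu$. Each condition involves one frequency only. So there is an $\cR$-linear map $\Psi:\cR^{n+\nu}\to\cR^n$ with
\[
\partial_{(v,\pi)}h-\Psi(v,\pi)\in\cC .
\]
The derivative lies in $V_{S^+}$. Hence $\Psi(e_c,0)\in\cU_{S_c}$ and $\Psi(0,\pi)\in\cU_{\Z_L}$. By Proposition~\ref{pr:shift}, there is a unique diagonal matrix $D$, holomorphic in $x$, such that $\partial_{(v,\pi)}h-Dv\in\cK$ for all $(v,\pi)$.

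Let $V^\Gamma=\bigoplus_cV_c^\Gamma$ be the space of $v\in V_S$ that vanish at the frequencies in $\Gamma$. For such $v$, the chosen coordinates of $\partial_{(v,\pi)}h-Dv$ vanish, so $\partial_{(v,\pi)}h=Dv$. For $v,v'\in V^\Gamma$, the symmetry of second derivatives gives
\[
(\partial_{(v,\pi)}D_c)\,v'_c=(\partial_{(v',0)}D_c)\,v_c .
\]
Since $\dim V_c^\Gamma\ge k-\kappa L\ge2$, we can take $v'_c\notin\C v_c$. Thus $\partial_{(v,\pi)}D=0$, and for small $v\in V^\Gamma$ and small $\pi$,
\begin{equation}\label{eq:aff}
h(a+v,p+\pi)=h(a,p)+Dv .
\end{equation}

Let $\Gamma'_c$ be the set of frequencies at which all of $V_c^\Gamma$ vanishes, and put $\Gamma'=\bigcup_c\Gamma'_c$. The $\Gamma'_c\times S_c$ submatrix of the unitary Fourier matrix has rank at most $|\Gamma|$. Its operator norm is at most $1$ and its squared Frobenius norm is $k|\Gamma'_c|/L$. So $|\Gamma'|\le n|\Gamma|L/k<L/2$.

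Let $\omega\notin\Gamma'$. As $v$ ranges over $V^\Gamma$, the value of $(v,\pi)$ at $\zeta^\omega$ is arbitrary. By \eqref{eq:aff},
\[
(h-Da)(\zeta^\omega)+DX\in C(X,p_0)
\]
for $(X,p_0)$ in an open set, and hence at all regular points. Scaling $X$ shows that the two summands lie in $C(X,p_0)$ separately. So $D\in\mathfrak d$, and $(h-Da)(\zeta^\omega)=0$ by \eqref{eq:zero}.

By modulation symmetry, translating the frequencies of the chosen functionals again gives coordinates on $\cK$ at generic points. So for each $s\in\Z_L$ there is $D^{(s)}\in\mathfrak d$ with $h=D^{(s)}a$ at all frequencies outside $\Gamma'+s$. Two translates of $\Gamma'$ do not cover $\Z_L$, and no $a(\zeta^\omega)$ has a zero coordinate. Hence all the $D^{(s)}$ are equal. Every frequency lies outside some translate, so $h\in\mathfrak da$. \qed

\section{Proof of Theorem~\ref{th:main}}

\subsection{Part (a)}

Fix supports satisfying Proposition~\ref{pr:shift}. Let $\B$ be consistent, with parameters $p'$ and $\|\B\|_0^+\le MNk$, and encode it as $b\in\cR^n$. Let $T_c$ be the support of $b_c$, or $\{0\}$ if $b_c=0$. These sets form a set $T\subset\cN\times\Z_L$ with $|T|\le nk$.

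Let $\mathsf J,\mathsf J':\cR^{n+\nu}\to\cR^m$ be the complexified differentials of the data at $(a,p)$ and $(b,p')$. They act frequency by frequency, so they are $\cR$-linear. Put $\cP=\mathsf J(0\times\cR^\nu)$. At a generic point, $\cC=\{h:\mathsf J(h,0)\in\cP\}$ and $\dim\cP=\nu_0L$, where $\nu_0$ is the generic rank of $\partial_p\Phi$.

\paragraph{The tangent spaces agree.}
For each of the finitely many possible $T$, consider the real algebraic set of quadruples $(\A,p,\B,p')$ with equal data and with supports in $S$ and $T$. It is a finite union of smooth manifolds. By Sard's theorem, almost every $(\A,p)$ is a regular value of the projection from each of them. Every tangent vector at such a point lifts at every preimage. Hence
\begin{equation}\label{eq:tan}
\mathsf J(V_S\times\cR^\nu)\subset\mathsf J'(V_T\times\cR^\nu).
\end{equation}
By Lemma~\ref{le:local}, the left side has dimension $\nu_0L+nk-\dim\mathfrak d$. The dimension of the right side is at most the rank of the data map at a generic point $(\tilde b,\tilde p)$ of $V_T\times\cR^\nu$. No channel of $\tilde b$ is zero, so $\mathfrak d\tilde b$ is a subspace of $V_T\cap\cC(\tilde b,\tilde p)$ of dimension $\dim\mathfrak d$. That rank is therefore at most $\nu_0L+|T|-\dim\mathfrak d$. So \eqref{eq:tan} is an equality.

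\paragraph{The supports agree.}
The image of $\mathsf J$ is an $\cR$-module, and it contains $z^\tau\mathsf J'(e_c,0)$ for $\tau\in T_c$. So there is $y_c\in\cR^n$ with $\mathsf J'(e_c,0)-\mathsf J(y_c,0)\in\cP$. Equality in \eqref{eq:tan} gives $y_c\in\cU_{T_c}$, taken with $S^+=S$. The same argument, with $\cU_{\Z_L}=\cC$, gives $\mathsf J'(0\times\cR^\nu)\subset\cP$. Consequently
\begin{equation}\label{eq:span}
\{z^\tau y_c:(c,\tau)\in T\}\ \text{ spans }\ (V_S+\cC)/\cC,
\end{equation}
and this quotient has dimension at least $nk-n$.

By Proposition~\ref{pr:shift}(ii), each channel contributes at most $k+\kappa L$ nonzero vectors to \eqref{eq:span}. So each contributes at least $k-n-(n-1)\kappa L>1$. In particular $y_c\notin\cC$ and $b_c\ne0$.

By (ii) again, there are a channel $\psi(c)$ and a time $t_c$ with $|(T_c+t_c)\cap S_{\psi(c)}|\ge k-2n\kappa L$. Apply (iii) to $z^{-t_c}y_c$. It gives
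\[
y_c-\gamma_cz^{t_c}e_{\psi(c)}\in\cC\quad\text{for some }\gamma_c\neq0 .
\]
For $\tau\in T_c$ we now have $z^{t_c+\tau}e_{\psi(c)}\in V_S+\cC$. If $(\psi(c),t_c+\tau)$ were not in $S$, adding it to $S$ would give a space $\cK$ not contained in $V_S$, contrary to Lemma~\ref{le:local}. Hence $T_c+t_c\subset S_{\psi(c)}$. Since $(n-1)k<nk-n$, \eqref{eq:span} shows that $\psi$ is onto, and so it is a bijection.

\paragraph{The coefficients agree.}
By Euler's identity, each coordinate of $\partial_X\Phi(X,p)X$ is a fixed multiple of the same coordinate of $\Phi(X,p)$. The data agree, so $\mathsf J'(b,0)=\mathsf J(a,0)$. This gives $\sum_cb_cy_c-a\in\cC$, and therefore
\[
\sum_c\gamma_cz^{t_c}b_c\,e_{\psi(c)}-a\in V_S\cap\cC=\mathfrak da .
\]
Thus each $b_c$ is a nonzero multiple of a shift of $a_{\psi(c)}$. Generically, no two channels of $a$ are proportional up to a shift. So $\psi$ maps conjugate pairs of channels to conjugate pairs, and $\B$ is a rearrangement of $\A$. \qed

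\subsection{Part (b)}

Fix the supports. Near almost every point, the data map has constant rank, so its fibre is a manifold. The projection of this fibre to the filters has a differential of real rank $\dim(V_S\cap\cC)\ge nk-\rho L$. This exceeds $n$ for large $L$. So the consistent matrices near $\A$ with the same supports contain a manifold of dimension greater than $n$. The rearrangements of $\A$ lie in finitely many real subspaces of dimension $n$. \qed

\section{Proof of Theorem~\ref{th:models}}

\subsection{Admissibility and thresholds}

All five models are homogeneous. By unique factorisation, at almost every point $C=0$ in (P), and $C=\{XD:D\text{ complex diagonal}\}$ in (PS). These spaces are equivariant, and give $\rho=2MN$ and $\rho=2N(M-1)$.

The other three maps $\Phi$ are themselves equivariant, with $p\mapsto Vp$ in (R) and $\diag(p)\mapsto V\diag(p)V^{-1}$ in (U).

In (R), $H\in C$ means that the columns of $Hp$ lie in the range of $X$. So $\rho=2(M-N)\min(K,N)$. In (W) and (U), the image of $\Phi$ has dimension $2Mr-r^2$, where $r=\min(M,N)$. This is $\rho$ in (W). In (U) we subtract $\operatorname{rank}\partial_p\Phi=N$. Dividing by $2MN$ gives the table.

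\subsection{Consistent rearrangements}

Let $\B$ be a consistent rearrangement, with gains $\gamma_{ij}$ and delays $t_{ij}$. Then $\widehat\B[\omega]=X'(\widehat\A[\omega])$ for a real-linear bijection $X\mapsto X'$. The entry $X'_{ij}$ is $\gamma_{ij}\zeta^{\omega t_{ij}}$ times an entry of $X$ or its conjugate, and the choice of that entry does not depend on $\omega$.

The gains may depend on the data, so we first find frequencies that are generic relative to them. For $k\ge2n+2$, the map $\A\mapsto(\widehat\A[0],\dots,\widehat\A[2n+1])$ is onto, by the Vandermonde determinant. So almost surely the real coordinates of the $2n+2$ points $(\widehat\A[\omega],p_\omega)$, $0\le\omega\le2n+1$, are algebraically independent over $\mathbb Q$.

Let $\mathbb F$ be the field generated over $\overline{\mathbb Q}$ by the real and imaginary parts of the gains. Its transcendence degree is at most $n$. Hence at most $n$ of these points have coordinates that are algebraically dependent over $\mathbb F$. Call the other frequencies in this range \emph{good}. Some two consecutive frequencies are good. At a good frequency, any polynomial relation over $\mathbb F$ satisfied by the point holds identically in $(X,p)$.

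We claim that, at a good frequency, each column $x'$ of $X'$ is identically a constant multiple of a column of $X$.

\emph{Models (P) and (PS).} At the given point, $x'$ is proportional to some $x_l$. So $x'_iX_{i'l}=x'_{i'}X_{il}$ identically, for all $i\neq i'$. Unique factorisation, in the entries of $X$ and $\overline X$, gives the claim.

\emph{Models (R) and (U).} Put $v(x)=x$ in (R) and $v(x)=xx^*$ in (U). The values of $v$ span a space of dimension greater than $N$. By consistency, a combination of the $v(x_l)$, whose coefficients are entries of $p$, lies in the span of the $v(x'_j)$. This linear dependence holds identically, and the $v(x'_j)$ are generically independent. So the two families have the same span for generic $X$.

Let $x'$ take an entry from column $l$. Scale the other columns of $X$ towards zero, which does not change the span of the $v(x_j)$. In the limit we find that this span contains $v(x'')$, where $x''$ is $x'$ with the entries from other columns set to zero. The vector $x''$ is nonzero and depends only on $x_l$. If $v(x'')$ were not proportional to $v(x_l)$, then it would be independent of $v(x_1),\dots,v(x_N)$ for a generic choice of the other columns. So $x''$ is proportional to $x_l$. It therefore has no zero entry, and $x'=x''$. We conclude as in the first case.

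\emph{Model (W).} Here $X'X'^*=XX^*$ identically. The diagonal entries show that row $i$ of $X'$ uses only row $i$ of $X$, and that all gains have modulus one. Comparing monomials in an off-diagonal entry $(i,i')$ then shows that $X'_{ij}$ and $X'_{i'j}$ are the same multiple of $X_{il}$ and $X_{i'l}$, for some $l$. This proves the claim.

By the claim, the rearrangement permutes whole columns and uses no conjugate reversal. Moreover $\gamma_{ij}\zeta^{\omega t_{ij}}$ is independent of $i$ at two consecutive frequencies. Taking the ratio shows that $t_{ij}$ is independent of $i$, and then so is $\gamma_{ij}$. Hence $\B\equiv\A$. \qed

\end{document}
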